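# The Calibration Set Is in the Rounding Error: The Exact Privacy Threshold for Quantizing a Gaussian Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on quantized checkpoints exploit particular calibration statistics, which leaves open whether a better exporter would stop leaking. We answer this for all weight quantizers at once in a Gaussian model: a large $m\times n$ layer with $m\asymp n$, squared output error, an inverse-Wishart activation covariance, and $k$ calibration records of $T=O(n)$ independent tokens. Every quantizer that approaches the Shannon bound reveals, to leading order, at least $mn^2/(4k(kT+m))$ nats about the average record to an attacker who knows the base weights and the covariance. At high bit rates this is attained, for $kT\gg n$ and polynomial $k$. We then locate the point where privacy becomes free. At high bit rates, $\mu$-Gaussian differential privacy, with a vanishing additive slack, is compatible with the Shannon bound exactly when $k$ asymptotically reaches $k^\star=(n/\mu)\sqrt{m/(2T)}$. Below $k^\star$ it costs $\Theta((1-k/k^\star)^2)$ bits per weight. For $k=o(k^\star)$, private calibration gains nothing over an ideal quantizer that ignores the records.

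## 1 Introduction

Post-training quantization (PTQ) uses calibration records to decide where precision is needed. Anonymous (2026) showed that these records can be identified by comparing a quantized checkpoint with its public base model. Their attacks recover the per-channel statistic stored by SmoothQuant-style exporters. The signal scales as $d/k$, the number of released values per record, and it survives small perturbations of the statistic. Two questions remain. Could a different exporter benefit from calibration without leaking? And what does a formal guarantee cost in bits?

A layer with two input channels suggests the answer to the first. Suppose the activations have variances $4$ and $1/4$, and the bit budget fixes the product of the two rounding-error variances at $1$. Equal error variances give output error $4.25$. The best choice, $1/4$ and $4$, gives $2$. The best error variances are thus the reciprocals of the activation variances, and subtracting the base weights exposes them. The exporter need not store any statistic for this to happen.

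The example also suggests the answer to the second. Each row of the layer shows the attacker only one error vector. If the quantizer draws that vector at random from the right distribution, then error it must incur anyway also serves as privacy noise. We show that in high dimension these two effects meet at a single point, constant included.

We make three contributions, all in the model of §2. (1) We prove a leakage law for every quantizer near the Shannon bound, and show that it is attained at high rate (§3). (2) We determine the number of records at which differential privacy stops costing bits, and the order of the cost below that number (§4). (3) We show that any fixed improvement over the ideal data-free quantizer already forces leakage of the same order (§5). App. A collects the standard tools and App. B contains the proofs.

## 2 The rounding error releases the activation covariance

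**Model.** The weights $W\in\mathbb R^{m\times n}$ have independent $N(0,1)$ entries, so the checkpoint releases $d=mn$ values. Given a covariance $\Sigma$, the records $X_1,\dots,X_k\in\mathbb R^{T\times n}$ have independent $N(0,\Sigma)$ rows. We stack all $N=kT$ rows into $X$.

Public data supply an approximation $\Sigma_0$ of $\Sigma$. We assume that $\det\Sigma_0=1$ and that its eigenvalues lie in a fixed compact subset of $(0,\infty)$. Independently of $W$, the precision matrix $\Theta=\Sigma^{-1}$ is Wishart with $\nu+n+1$ degrees of freedom and scale $(\nu\Sigma_0)^{-1}$, where $\nu=\lceil an\rceil$. Then $\mathbb E\Sigma=\Sigma_0$, and a large $a$ means that the deployment domain is close to the public one. Throughout,
$$n\to\infty,\qquad m/n\to y\in(0,\infty),\qquad T=O(n),\qquad a>0\text{ is fixed}.$$

**Quantizers.** A quantizer of rate $R$ nats per weight has an independent public seed $U$. From $(W,X,U)$ and secret coins it computes an index $J$ with at most $e^{mnR}$ possible values. The weights $\widehat W$ are decoded from $(J,U)$. Any data-dependent scales, rotations or codebooks count as part of $J$. With $E=\widehat W-W$, the distortion and the *excess rate* are
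$$\mathcal D=\frac{\mathbb E\operatorname{tr}(E\Sigma E^\top)}{mn},\qquad \Delta=R+\frac12\log\mathcal D-\frac{\mathbb E\log\det\Sigma}{2n}.$$
The Shannon lower bound says that $\Delta\ge0$. Applied to $\Sigma_0$, it says that a quantizer which ignores $X$ has $\Delta\ge\Delta_0-o(1)$, where
$$\Delta_0=\tfrac12\big[(a+1)\log(1+1/a)-1\big].$$
So $\Delta_0$ is the number of nats per weight that calibration can save at high rate.

**Proposition 1 (Efficient quantizers sample their errors).** *Let $Z=E\Sigma^{1/2}/\sqrt{\mathcal D}$, and let $\gamma$ be the standard Gaussian law on $\mathbb R^{m\times n}$. Every quantizer satisfies $\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid\Sigma)\,\|\,\gamma)\le mn\Delta$.*

**Threat model.** The attacker sees the *release* $(W,U,J)$, knows $\Sigma$, and holds a candidate record. We measure leakage by
$$\mathcal I=\frac1k\sum_{i=1}^k I(X_i;W,U,J\mid\Sigma),$$
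the average relative entropy between the member and nonmember experiments.

Two calibration sets are *adjacent* if one is obtained by replacing a record of the other with a blank. Fix $\mu>0$. A quantizer is *$\mu$-private* if, for every $W$ and all adjacent sets in either order, every test based on $(U,J)$ satisfies
$$\mathrm{TPR}\le g_\mu(\mathrm{FPR})+n^{-2},\qquad g_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu).$$
This is Gaussian differential privacy (Dong et al., 2022) with a small slack. It must hold for arbitrary records, Gaussian or not.

## 3 One leakage law for all efficient quantizers

Define
$$k^\star=\frac n\mu\sqrt{\frac m{2T}}.$$

**Theorem 1 (Efficiency forces leakage).** *There is a constant $b=b(a,y)$, with $b^2\Delta_0\to1$ as $a\to\infty$ at fixed $y$, for which the following holds in the model of §2. Any sequence of quantizers, at any rates, with $\limsup\Delta\le\bar\Delta<b^{-2}$ satisfies*
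$$\mathcal I\ \ge\ \Big(\big(1-b\sqrt{\bar\Delta}\big)^2-o(1)\Big)\,\frac dk\cdot\frac{n}{4(N+m)}.$$
*If the quantizers are $\mu$-private, then $k\ge\big(1-b\sqrt{\bar\Delta}-o(1)\big)k^\star$.*

**Theorem 2 (The law is attained).** *In the model of §2, let $N/n\to\infty$ and $k\le n^{O(1)}$. For every $\varepsilon>0$ and every sufficiently large fixed $R$, there are rate-$R$ quantizers with $\limsup\Delta\le\varepsilon$ and, for large $n$,*
$$\mathcal I\le(1+\varepsilon)\,\frac dk\cdot\frac n{4N}.$$

The scale $d/k$ therefore appears without reference to any statistic. The best an efficient quantizer can do is dilute it by the factor $n/(4N)$.

**One attack achieves the bound.** Use coordinates in which $\Sigma_0=I$. The attacker forms the normalized error covariance $S=E^\top E/(m\mathcal D)$ and caps its eigenvalues at a constant $\rho^2$, obtaining $\widetilde S$. For a step size $s\in(0,1)$, a candidate with tokens $x_1,\dots,x_T$ receives the score
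$$F=\frac T2\log\det\big(I+s(\widetilde A-I)\big)-\frac s2\sum_{t=1}^T x_t^\top(\widetilde S-\Theta)x_t,\qquad \widetilde A=\Sigma^{1/2}\widetilde S\,\Sigma^{1/2}.\tag{1}$$
The score is high when the quantized layer reproduces the candidate's outputs unusually well. It is the log likelihood ratio between Gaussian tokens with precision $(1-s)\Theta+s\widetilde S$ and with precision $\Theta$. Hence $\mathbb Ee^F=1$ for nonmembers, and the threshold $\log(1/\alpha)$ has false-positive rate at most $\alpha$.

**Proposition 2 (Specialization is membership signal).** *Let $\widetilde S$ be any function of the release with $0\preceq\widetilde S\preceq\rho^2I$. Suppose that*
$$\nu\,\mathbb E\operatorname{tr}\widetilde S(I-\Sigma)\ge\Lambda>0,\qquad \mathbb E\|\widetilde A-I\|_F^2\le V.$$
*(i) For a suitable $s$, the mean score of members is at least $\Lambda^2/(4k(\Lambda+NV))$, and so is $\mathcal I$.*

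*(ii) If $V\asymp n$ and the quantizer is $\mu$-private, then $k\ge(1-o(1))\Lambda/(\mu\sqrt{2TV})$.*

Here $\Lambda$ measures how much better the checkpoint performs on its own domain than on the public one. Theorem 1 follows by showing that efficiency forces $\Lambda\approx n^2$ and $V\approx n^2/m$.

## 4 Can rounding error supply the privacy noise?

It can, once there are $k^\star$ records.

**Theorem 3 (The price of privacy).** *In the model of §2, let $k/k^\star\to\xi\in(0,\infty)$. There is a constant $c_a$, with $c_a/\Delta_0\to1$ as $a\to\infty$, such that:*

*(i) Every sequence of $\mu$-private quantizers, at any rates, has $\liminf\Delta\ge b^{-2}(1-\xi)_+^2$.*

*(ii) For every $\varepsilon>0$ and every sufficiently large fixed $R$, there are $\mu$-private rate-$R$ quantizers with $\limsup\Delta\le c_a(1-\xi)_+^2+\varepsilon$. With probability $1-o(1)$ they use polynomially many real-arithmetic operations.*

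At high rate, privacy is therefore free if and only if $\xi\ge1$. The threshold depends on neither $a$ nor $\Sigma_0$. As $a\to\infty$ the two bounds agree along the whole curve: privacy forfeits the fraction $(1-\xi)_+^2$ of the savings from calibration.

For scale, take $m=n=4096$ and $T=2048$. The leading-order formulas give $k^\star=4096/\mu$, and $32$ nats per record from this one layer at $k=512$.

**The quantizer is a randomized form of GPTQ.** It first computes a stable estimate $\widehat H$ of $(1-\beta)\Sigma_0+\beta\Sigma$, with $\beta$ just below $\min(1,\xi)$. It then quantizes one column at a time with error feedback, as GPTQ does (Frantar et al., 2023). Each short block of a column is rounded to a randomly chosen codeword. The probabilities are set so that the rows of $E$ are almost exactly independent Gaussians with covariance proportional to $\widehat H^{-1}$.

## 5 Why a small loss of efficiency leaves the leak in place

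Practical quantizers stay a constant distance from the Shannon bound, possibly outside the range of Theorem 1. The order of the leakage is unchanged as long as they beat the data-free limit.

**Theorem 4 (Every fixed saving leaks).** *In the model of §2, suppose that $\limsup\Delta\le\Delta_0-\sigma$ for some $\sigma>0$. There is $c=c(a,y,\sigma)>0$ such that, for large $n$,*
$$\mathcal I\ge c\,\frac dk\cdot\frac n{N+m},$$
*and $\mu$-privacy requires $k\ge c\,k^\star$.*

Since $\Delta_0\to\infty$ as $a\to0$, this covers any fixed excess rate when the domain is far enough from the public one. For example, entropy-coded scalar rounding loses $\frac12\log(2\pi e/12)\approx0.176$ nats at high rate, while $\Delta_0>0.193$ for $a\le1$.

| Calibration size | Best $\mu$-private excess rate, at high rate | Result |
|---|---|---|
| $k=o(k^\star)$ | at least $\Delta_0$, the data-free limit | Thm. 4 |
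| $k\sim\xi k^\star$, $\xi<1$ | $\Theta((1-\xi)^2)$ | Thm. 3 |
| $k\sim\xi k^\star$, $\xi\ge1$ | zero | Thm. 3 |

Without privacy, $k\gg n/T$ records suffice by Theorem 2. The private threshold exceeds this scale by a factor of order $\sqrt{nT}/\mu$.

## 6 Discussion, Related Work, and Limitations

**Implications.** Removing stored statistics from a checkpoint does not by itself protect the calibration set. An audit should also examine $\widehat W-W$, for which (1) gives a score. In our model, an exporter that needs both privacy and full efficiency has to collect about $k^\star$ records, whatever algorithm it uses.

**Related work.** The threat model and the $d/k$ question come from Anonymous (2026), who analyze specific statistics and build on Azize & Basu (2025) for the mean. Our lower bounds hold for every encoder. They belong to the fingerprinting tradition (Bun et al., 2014; Dwork et al., 2015), which has also shown that accurate convex learners must memorize (Attias et al., 2024). Using inverse-Wishart conjugacy in such an argument is due to Narayanan (2023); see also Portella & Harvey (2024). Those papers determine the order of the sample size for private covariance estimation.

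The closest results concern private sampling. Gaussian samples from a stable covariance are known to be private (Blocki et al., 2012; Alabi et al., 2023). Brown et al. (2023) draw $m$ of them from roughly $n\sqrt m$ data points. Our stability test adapts their score and the propose-test-release method of Dwork & Lei (2009). Ghazi et al. (2023) prove lower bounds for one sample, and Zare Moayedi et al. (2026) treat batches that are jointly accurate in total variation. An efficient quantizer guarantees much less: relative entropy $o(mn)$, which permits total variation distance near one. We obtain the exact constant under this weaker hypothesis, for records of many tokens.

Proposition 1 is the classical argument that good quantizers have nearly Gaussian errors (compare Zamir & Feder, 1996). Lifar et al. (2026) study the Shannon limit for linear layers without privacy. Our block rounding is the likelihood encoder (Cuff, 2013), used for model compression by Havasi et al. (2019) and for local privacy by Shah et al. (2022). Sequential randomized rounding goes back to Klein (2000).

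**Limitations.** The results are asymptotic and we report no experiments. They concern weight quantization of one Gaussian layer with independent tokens. The attack needs $\Sigma$, although this does not restrict the lower bounds for private quantizers. Leakage is averaged over records and may be unevenly spread. The constant in $k^\star$ refers to the adjacency defined in §2. The constructions need a high rate and public random codebooks, and their running time has a large exponent. For fixed $a$ and $\xi<1$, we determine the price of privacy only up to constants.

## 7 Conclusion

In the Gaussian layer model, an efficient quantizer must shape its errors to the calibration data, and the shape of those errors carries membership information. Randomized rounding attains the least leakage that efficiency permits. At high rate it is $\mu$-private at no cost in bits from $(n/\mu)\sqrt{m/(2T)}$ records onward, and no quantizer achieves this with asymptotically fewer.

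## A Setup and standard tools

**Coordinates.** Replacing each token $x$ by $\Sigma_0^{-1/2}x$ and $W$ by $W\Sigma_0^{1/2}$ preserves the distortion and the entropy of $W$. The lower bounds use the law of $W$ only through its entropy. We therefore take $\Sigma_0=I$, except that the encoder of Lemma 2 runs in the original coordinates. We write $\|\cdot\|$ for the operator norm.

**Three inequalities.** The Donsker–Varadhan inequality (DV) states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Talagrand's (1996) inequality states that $Z\sim P$ can be coupled with $G\sim\gamma$ so that $\mathbb E\|Z-G\|_F^2\le2\,\mathrm{KL}(P\|\gamma)$. Integrating $x/(1+x)$ gives
$$\log(1+x)\ge x-\frac{x^2}{2\theta}\qquad\text{when }1+x\ge\theta,\ 0<\theta\le1.\tag{2}$$

**The prior.** The singular values of a $p\times n$ standard Gaussian matrix lie in $[\sqrt p-\sqrt n-t,\sqrt p+\sqrt n+t]$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Put
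$$\theta_-=\big(1-(a+1)^{-1/2}\big)^2,\qquad \theta_+=\big(\sqrt{a+1}+2\big)^2/a.$$
Then $\mathcal G=\{\theta_-I\preceq\Theta\preceq\theta_+I\}$ fails with probability $e^{-\Omega(n)}$. The diagonal entries of $\Theta$ and $\Sigma$ are scaled $\chi^2$ and inverse $\chi^2$ variables, so all fixed moments of their traces are polynomially bounded. A variable with polynomially bounded second moment contributes $e^{-\Omega(n)}$ on an event of probability $e^{-\Omega(n)}$. We call such terms *negligible*.

We have $\nu\,\mathbb E\operatorname{tr}(\Theta-I)=n(n+1)$. The Marchenko–Pastur law gives, in probability and in mean,
$$\frac{\operatorname{tr}\Sigma}n\to1,\qquad \frac{\|\Theta-I\|_F^2}n\to\frac{a+2}{a^2},\qquad\frac{\log\det\Sigma}n\to-2\Delta_0.\tag{3}$$

**The records.** Fix $\beta,\eta\in(0,1)$ and let $H_\beta=(1-\beta)I+\beta\Sigma$. Suppose that $k\le n^{O(1)}$ and $N/n\to\infty$. There is a constant $K_1$ such that, except with probability $e^{-\Omega(n)}$, all records satisfy
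$$\|X_i\|^2\le K_1n,\qquad \Big\|H_\beta^{-1/2}\Big(\frac{X_i^\top X_i}T-\Sigma\Big)H_\beta^{-1/2}\Big\|_F\le\frac{\operatorname{tr}\Sigma H_\beta^{-1}+\eta n/2}{\sqrt T},\qquad \Big\|\frac{X^\top X}N-\Sigma\Big\|=o(1).\tag{4}$$
The first and third claims follow from the singular value bound. For the second, condition on $\Sigma$. The eigenvalues of $\Sigma H_\beta^{-1}$ are at most $1/\beta$, so the norm has mean square $((\operatorname{tr}\Sigma H_\beta^{-1})^2+O(n))/T$. It is an $O(\sqrt n/T)$-Lipschitz function of the whitened record on the set where that record has operator norm $O(\sqrt n)$. Gaussian concentration, applied to a Lipschitz extension, gives the claim.

## B Proofs

### B.1 Lower bounds

**Proof of Proposition 1.** Write $h$ for differential entropy. Since $\widehat W$ is a function of $(J,U)$,
$$h(E\mid\Sigma)\ge h(W\mid J,U,\Sigma)\ge\tfrac{mn}2\log(2\pi e)-mnR.\tag{5}$$
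Changing variables gives $h(Z\mid\Sigma)\ge\frac{mn}2\log(2\pi e)-mn\Delta$. Because $\mathbb E\|Z\|_F^2=mn$, the expected relative entropy equals $\frac{mn}2\log(2\pi e)-h(Z\mid\Sigma)$. □

**Proof of Proposition 2.** Conjugacy gives $\mathbb E[\Sigma\mid X]=(\nu I+X^\top X)/(\nu+N)$, and the release is independent of $\Sigma$ given $X$. Therefore
$$\mathbb E\operatorname{tr}\widetilde S(N\Sigma-X^\top X)=\nu\,\mathbb E\operatorname{tr}\widetilde S(I-\Sigma)\ge\Lambda.$$
Also $\mathbb E\operatorname{tr}\Theta(N\Sigma-X^\top X)=0$. Let $F_i$ be the score of $X_i$. Summing (1),
$$\sum_iF_i=\frac N2\Big[\log\det\big(I+s(\widetilde A-I)\big)-s\operatorname{tr}(\widetilde A-I)\Big]+\frac s2\operatorname{tr}(\widetilde S-\Theta)(N\Sigma-X^\top X).$$
By (2) with $\theta=1-s$,
$$\frac1k\sum_i\mathbb EF_i\ge\frac{s\Lambda}{2k}-\frac{Ts^2V}{4(1-s)}.\tag{6}$$

(i) The choice $s=\Lambda/(\Lambda+NV)$ gives the stated bound. Since $\mathbb Ee^F=1$ for a nonmember, DV gives $I(X_i;W,U,J\mid\Sigma)\ge\mathbb EF_i$.

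(ii) Take $s=\mu\sqrt{2/(TV)}\asymp(nT)^{-1/2}$. Let $F_i'$ be the score of $X_i$ when the quantizer receives a blank in position $i$. Then $\mathbb Ee^{F_i'}=1$. Apply privacy conditionally on $(\Sigma,W,X)$ and use concavity of $g_\mu$. For all $u$,
$$\Pr(F_i>u)\le g_\mu(\Pr(F_i'>u))+n^{-2}.$$
Choose a nondecreasing $Q$ such that $Q(z)$ has the law of $F_i'$ for $z\sim N(0,1)$. The first term on the right equals $\Pr(Q(z+\mu)>u)$. Write $[\cdot]$ for clipping to $[-\kappa,\kappa]$. Integrating over $u$ and applying DV gives
$$\mathbb E[F_i]\le\mathbb E[Q(z+\mu)]+2\kappa n^{-2}\le\frac{\mu^2}2+\log(1+e^{-\kappa})+2\kappa n^{-2}.$$
On $\mathcal G$ we have $|F_i|=O\big(s(nT+\|X_i\|_F^2)\big)$. Take $\kappa$ to be a large constant times $\sqrt{nT}$. Clipping then changes the mean of $F_i$ negligibly, while $\kappa\to\infty$ and $\kappa=O(n)$. Thus every $F_i$ has mean at most $\mu^2/2+o(1)$, uniformly in $i$. By (6), $s\Lambda/(2k)\le\mu^2+o(1)$, which is the claim. □

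Define
$$\rho_0=\sqrt{\theta_+}\,(2+y^{-1/2}),\quad b_1=2\sqrt{\frac{a+2}{\theta_-}},\quad b_2=\frac83a(\theta_+-1),\quad b_3=\frac{3\rho_0\sqrt{2y\theta_+}}{\theta_-},$$
and set $b=b_1+\sqrt{b_2}+b_3$. As $a\to\infty$ we have $b_1\sim2\sqrt a$, $b_2=O(\sqrt a)$, $b_3=O(1)$ and $\Delta_0\sim1/(4a)$. Hence $b^2\Delta_0\to1$.

**Lemma 1 (Signal and noise).** *Assume $\limsup\Delta\le\bar\Delta<b^{-2}$, and cap the eigenvalues of $S$ at $\rho^2=4\rho_0^2$. Then Proposition 2 applies with*
$$\Lambda=\big(1-b_1\sqrt{\bar\Delta}-b_2\bar\Delta-o(1)\big)n^2,\qquad V=\big(1+b_3\sqrt{\bar\Delta}+o(1)\big)^2\,n^2/m.$$

*Proof.* We may assume $\bar\Delta>0$, since the remaining case follows by letting $\bar\Delta\downarrow0$.

*Signal before capping.* Put $A=Z^\top Z/m=\Sigma^{1/2}S\Sigma^{1/2}$ and $B=(\Theta-I)\mathbf 1_{\mathcal G}$, so that $\operatorname{tr}AB=\mathbf 1_{\mathcal G}\operatorname{tr}S(I-\Sigma)$. For $0<\tau\le1$ we have $I+\tau B\succeq\theta_-I$. Given $\Sigma$, apply DV to $-\frac\tau2\operatorname{tr}ZBZ^\top$. Proposition 1 and (2) yield
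$$\mathbb E\operatorname{tr}AB\ge\frac{\mathbb E\log\det(I+\tau B)-2n\Delta}\tau\ge\mathbb E\operatorname{tr}B-\frac{\tau\,\mathbb E\|B\|_F^2}{2\theta_-}-\frac{2n\Delta}\tau.$$
Choose $\tau=\frac{a\theta_-}{a+2}\,b_1\sqrt{\bar\Delta}<1$. By (3),
$$\nu\,\mathbb E\operatorname{tr}AB\ge\big(1-b_1\sqrt{\bar\Delta}-o(1)\big)n^2.\tag{7}$$

*Loss from capping.* Apply Talagrand's inequality given $\Sigma$. This couples $Z$ with a standard Gaussian $G$ such that $\mathbb E\|Z-G\|_F^2\le2mn\Delta$. Let
$$Y=E/\sqrt{\mathcal D}=Z\Theta^{1/2},\qquad G'=G\Theta^{1/2},\qquad \mathcal H=\mathcal G\cap\{\|G\|\le(2+y^{-1/2})\sqrt m\}.$$
The event $\mathcal H$ fails with probability $e^{-\Omega(n)}$, and on it $\|G'\|\le\rho_0\sqrt m$. Capping singular values is the Frobenius projection onto an operator-norm ball. Moreover $(x^2-4)_+\le\frac43(x-1)_+^2$ for $x\ge0$. Applying this to the singular values of $Y/(\rho_0\sqrt m)$ gives, on $\mathcal H$,
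$$\operatorname{tr}(S-\widetilde S)\le\frac4{3m}\|Y-G'\|_F^2\le\frac{4\theta_+}{3m}\|Z-G\|_F^2.$$
On $\mathcal G\setminus\mathcal H$, use $\operatorname{tr}S\le\theta_+\|Z\|_F^2/m$ and $\|Z\|_F^2\le\frac43\|Z-G\|_F^2+4\|G\|_F^2$. This gives the same final bound up to a negligible term. On $\mathcal G$ we also have $I-\Sigma\preceq(1-1/\theta_+)I$. Since $S\succeq\widetilde S$,
$$\nu\,\mathbb E\,\mathbf 1_{\mathcal G}\operatorname{tr}(S-\widetilde S)(I-\Sigma)\le(b_2\bar\Delta+o(1))n^2.$$
Subtract this from (7). As $\widetilde S$ is bounded, its contribution off $\mathcal G$ is negligible, and we obtain $\Lambda$.

*Noise.* Let $\widetilde Y$ be $Y$ with singular values capped at $2\rho_0\sqrt m$, so that $\widetilde S=\widetilde Y^\top\widetilde Y/m$. On $\mathcal H$ this projection fixes $G'$, so $\|\widetilde Y-G'\|_F\le\sqrt{\theta_+}\|Z-G\|_F$. Therefore, on $\mathcal H$,
$$\Big\|\widetilde A-\frac{G^\top G}m\Big\|_F\le\frac{\|\widetilde Y^\top\widetilde Y-G'^\top G'\|_F}{\theta_-m}\le\frac{3\rho_0\sqrt{\theta_+}}{\theta_-\sqrt m}\,\|Z-G\|_F.$$
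The right side has $L^2$ norm at most $(b_3\sqrt{\bar\Delta}+o(1))n/\sqrt m$. Also $\mathbb E\|G^\top G/m-I\|_F^2=n(n+1)/m$, and the contribution off $\mathcal H$ is negligible. The triangle inequality gives $V$. □

**Proof of Theorem 1.** Put $u=1-b_1\sqrt{\bar\Delta}-b_2\bar\Delta$ and $v=1+b_3\sqrt{\bar\Delta}$. Since $b_2\bar\Delta<1$, we have $b_2\bar\Delta\le\sqrt{b_2\bar\Delta}$, and so $u/v\ge1-b\sqrt{\bar\Delta}$. Up to factors $1-o(1)$, Proposition 2 and Lemma 1 give
$$\mathcal I\ge\frac{u^2mn^2}{4k(um+v^2N)}\ge\frac{u^2}{v^2}\cdot\frac{mn^2}{4k(m+N)}.$$
Under privacy they give $k\ge(u/v-o(1))k^\star$. □

**Proof of Theorem 4.** Here a few large singular values could carry most of the error, so we bound the capped trace directly. By (5), $Y=E/\sqrt{\mathcal D}$ satisfies
$$h(Y)\ge mn\big(\tfrac12\log(2\pi e)+\sigma-o(1)\big).$$
Fix a small $\varepsilon\in(0,1)$ and let $q=m/\varepsilon>n+1$. The matrix-$t$ integral is
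$$\int_{\mathbb R^{m\times n}}\det(I+Y^\top Y/q)^{-(q+m)/2}\,dY=(\pi q)^{mn/2}\prod_{j=0}^{n-1}\frac{\Gamma((q-j)/2)}{\Gamma((q+m-j)/2)}\le\Big(\frac{2\pi q}{q-n-1}\Big)^{mn/2}.$$
The inequality uses $\Gamma(x+t)\ge(x-1)^t\Gamma(x)$ for $x>1$ and $t\ge0$. Entropy is at most cross-entropy against the normalized integrand, so
$$\frac{1+\varepsilon}{\varepsilon n}\,\mathbb E\log\det(I+\varepsilon S)\ge1+2\sigma-\log\frac q{q-n-1}-o(1).$$
For small enough $\varepsilon$ and large $n$, it follows that $\varepsilon^{-1}\mathbb E\log\det(I+\varepsilon S)\ge(1+\frac32\sigma)n$.

We have $\log\det(I+\varepsilon S)\le n\log(1+\|\Theta\|)+n\log(1+\operatorname{tr}S\Sigma/n)$ and $\mathbb E\operatorname{tr}S\Sigma=n$. So the contribution off $\mathcal G$ is negligible. For $x\ge0$,
$$\varepsilon^{-1}\log(1+\varepsilon x)\le\min(x,\rho^2)+\omega x,\qquad\omega=\frac{\log(1+\varepsilon\rho^2)}{\varepsilon\rho^2}.$$
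Also $\mathbb E\,\mathbf 1_{\mathcal G}\operatorname{tr}S\le\theta_+n$. Choose $\rho$ so that $\omega\theta_+\le\sigma/4$. Then $\mathbb E\operatorname{tr}\widetilde S\ge(1+\sigma)n$ for large $n$, whereas $\mathbb E\operatorname{tr}\widetilde S\Sigma\le n$. Proposition 2 applies with $\Lambda=a\sigma n^2$ and with $V$ a constant multiple of $n$. Both claims follow. □

### B.2 The encoder

For $C\succ0$ with lower Cholesky factor $L$, define the *ideal output* $(E^\circ,\zeta)$ as follows. The rows of $E^\circ$ are independent $N(0,C)$. Independently, the coordinates $\zeta_j$ are independent $N(-\log L_{jj},\,n^{-1/2})$.

**Lemma 2 (Rounding with prescribed Gaussian errors).** *Fix $\varepsilon\in(0,1)$ and $K_0,K>0$. Take $R$ sufficiently large and put $D=e^{-2(R-\varepsilon)}$. For large $n$ there is a rate-$R$ encoder that accepts any $C\succ0$ with $\det C=D^n$ and $C\preceq K_0DI$, and has these properties.*

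1. *Off a fixed set of typical $W$, of probability at least $1-n^{-K}$, it outputs a fixed index.*
2. *For typical $W$, the law of $(U,J)$ is within total variation $n^{-K}$ of a post-processing of $(W,E^\circ,\zeta)$ that does not use $C$. That post-processing decodes to $W+E^\circ$ with probability at least $1-n^{-K}$.*
3. *All decoded entries lie in $[-n,n]$.*

*Proof.* Put $\eta=\varepsilon/6$. Split each column into blocks with lengths in $[p_0,2p_0]$, where $p_0$ is a large constant times $\log n$. Call $W$ typical if each block $w$, of length $p$, has $|w|^2\le(1+\eta/2)p$. For each block, the seed contains a sequence of independent standard Gaussian codewords.

The encoder draws $\zeta$ and stores $r_j=\eta\lceil\zeta_j/\eta\rceil+3\eta$. Except with probability $e^{-\Omega(\sqrt n)}$, all $j$ satisfy $2\eta\le r_j+\log L_{jj}\le5\eta$. In that case $r_j>0$ and $\sum_jr_j\le n(R-\eta)$. If either of these last two conditions fails, or if $W$ is atypical, the encoder outputs a fixed index that decodes to zero.

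It then processes the columns in order. Consider a block in column $j$. Let $P$ be the law of that block of $W+E^\circ$, conditioned on the earlier columns of $E^\circ$ being the errors already made. This is a Gaussian with covariance $L_{jj}^2I$. Let $f$ be its density relative to the standard Gaussian. Among the first $M=\lceil e^{pr_j}\rceil$ codewords, choose $c_i$ with probability proportional to $f(c_i)$. The decoder assembles the chosen codewords and clips the entries to $[-n,n]$. The total description length is at most
$$mn(R-\eta)+O(mn/p_0+n\log n)\le mnR.$$

Compare this with the procedure that draws a uniform index $i\le M$ and overwrites $c_i$ with the block of $W+E^\circ$. That is a post-processing of the required kind. Given the past, the two laws of the codebook and index have densities $f(c_i)/\sum_lf(c_l)$ and $f(c_i)/M$. Splitting $f$ at a level $\tau$ bounds their total variation distance:
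$$\tfrac12\,\mathbb E\Big|\frac1M\sum_lf(c_l)-1\Big|\le P(f>\tau)+\tfrac12\sqrt{\tau/M}.$$
Under the overwriting procedure,
$$\log f=-p\log L_{jj}-|z|^2/2+|w+e|^2/2,$$
where $z$ is standard Gaussian and the error block $e$ has independent $N(0,C_{jj})$ entries. Except with probability $e^{-\Omega(\eta^2p)}$, we have $|z|^2\ge(1-\eta/2)p$ and $|e|^2\le2K_0Dp$. For large $R$ this implies $\log f\le p(\eta-\log L_{jj})\le p(r_j-\eta)$. Take $\tau=e^{p(r_j-\eta)}$ and sum the expected conditional distances over the blocks. The total is at most $n^{-K}$ when the constant in $p_0$ is large enough. □

If $C$ has bounded condition number, then with high probability all $r_j=O(1)$ and every codebook has polynomial size.

**Lemma 3 (Distortion).** *Suppose that an estimate $\widehat H$ always satisfies $\widehat H\succeq(1-\beta)I$ and $\operatorname{tr}\widehat H=O(n)$, and that $\|\widehat H-H_\beta\|\to0$ in probability. Run Lemma 2, with $K$ large, on*
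$$C=D\,(\det\widehat H)^{1/n}\,\widehat H^{-1}.\tag{8}$$
*Then $\limsup\Delta\le\varepsilon+c_a(1-\beta)^2$, where $c_a=(a+2)/(4a^2\theta_-^2)$.*

*Proof.* The hypotheses give $\det C=D^n$ and $C\preceq K_0DI$ for a constant $K_0$, also in the original coordinates. By Lemma 2 and Cauchy–Schwarz, $\mathcal D\le\mathbb E\operatorname{tr}C\Sigma/n+o(1)$.

Let $u_j$ be the eigenvalues of $(1-\beta)(\Theta-I)$, so that $H_\beta\Theta$ has eigenvalues $1+u_j$. Up to a factor tending to one in probability,
$$\frac{\operatorname{tr}C\Sigma}n=D\,(\det\Sigma)^{1/n}\cdot\prod_j(1+u_j)^{1/n}\cdot\frac1n\sum_j\frac1{1+u_j}.$$
On $\mathcal G$, the logarithm of the product of the last two factors is at most
$$\frac1n\sum_j\Big[\log(1+u_j)-\frac{u_j}{1+u_j}\Big]\le\frac1n\sum_j\frac{u_j^2}{2\theta_-^2}.$$
The quantity $\operatorname{tr}C\Sigma/n$ is bounded on $\mathcal G$ and negligible off it. The claim now follows from (3) and the definition of $\Delta$. □

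Note that $c_a\sim1/(4a)\sim\Delta_0$ as $a\to\infty$.

### B.3 Privacy of the ideal output

For $C,C'\succ0$, let $u(C,C')$ be the vector of logarithms of the eigenvalues of $C^{-1}C'$, and let $|u|$ be its Euclidean norm. We use two observations. First, passing from a pair $\widehat H,\widehat H'$ to the matrices (8) negates and centers this vector, so it does not increase $|u|$. Second, the triangular matrix $L^{-1}L'$ has eigenvalues $L'_{jj}/L_{jj}$ and singular values $e^{u_j/2}$. By Weyl's majorization of log eigenvalues by log singular values,
$$\sum_j(\log L'_{jj}-\log L_{jj})^2\le|u|^2/4.\tag{9}$$

Call two laws *$\mu$-close* if every test between them has $\mathrm{TPR}\le g_\mu(\mathrm{FPR})$. This property survives post-processing, and products of $\mu_j$-close pairs are $(\sum_j\mu_j^2)^{1/2}$-close (Dong et al., 2022).

**Lemma 4 (Gaussian rows).** *Fix $\eta>0$. After changes of total variation $ne^{-\Omega(m)}$, the laws $N(0,C)^{\otimes m}$ and $N(0,C')^{\otimes m}$ are $\big(|u|\sqrt{me^\eta/2}\big)$-close.*

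*Proof.* Diagonalize the two covariances simultaneously. Column $j$ is then $N(0,I_m)$ or $N(0,e^{u_j}I_m)$. A sufficient statistic is the logarithm of its mean square. This has density proportional to $e^{-\Psi}$, shifted by $0$ or by $u_j$, where $\Psi(x)=\frac m2(e^x-x)$.

For $x>\eta$, replace $\Psi$ by its quadratic Taylor polynomial at $\eta$. Both versions give this region mass $e^{-\Omega(m)}$. The new potential is convex and has $\Psi''\le\alpha^2=me^\eta/2$. Let $p$ be the new density, and write its distribution function as $\Phi(\chi(x))$.

We claim that $\chi$ is $\alpha$-Lipschitz. Put $v=\Psi'(x)/\alpha$ and $\varphi=\Phi'$. Integrating $p(x+t)\ge p(x)e^{-\alpha vt-\alpha^2t^2/2}$ over each half-line gives
$$\Phi(\pm\chi(x))\ge\frac{p(x)}\alpha\cdot\frac{\Phi(\pm v)}{\varphi(v)}.$$
Choose the sign for which $\pm\chi(x)\le\pm v$. Since $\Phi/\varphi$ is increasing, $p(x)\le\alpha\varphi(\chi(x))$. This says $\chi'(x)\le\alpha$.

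For shifts of a log-concave density, the optimal tests are thresholds. The pair for column $j$ is therefore $\alpha|u_j|$-close. Take the product over $j$. □

**Proof of Theorem 2.** Call a record *present* if it is not blank and $\|X_i\|^2\le K_1n$. Put $P_i=X_i^\top X_i/T$ for present records and $P_i=0$ otherwise. Define
$$\bar P=\frac1k\sum_iP_i,\qquad \bar H=(1-\beta)I+\beta\bar P,\qquad\lambda=\frac n{k\sqrt T}.$$
Use $\widehat H=\bar H$. By (4), Lemma 3 applies. Running it with $\varepsilon/2$ and with $\beta$ near one gives $\limsup\Delta\le\varepsilon$.

Let $H^{(i)}$ be $\bar H$ with $P_i$ replaced by $\Sigma$. Given $\Sigma$, it is independent of $X_i$. Hence $I(X_i;E^\circ,\zeta\mid\Sigma)$ is at most the expected relative entropy between the ideal outputs built from $\bar H$ and from $H^{(i)}$. Let $u$ compare the two corresponding matrices (8). By (9), that relative entropy is at most
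$$\frac m4e^{\max_j|u_j|}\,|u|^2+\frac{\sqrt n}8|u|^2.$$
On the event (4) we have $\max_j|u_j|=O(n/N)=o(1)$. Since $\beta\operatorname{tr}\Sigma H_\beta^{-1}\le n$, we also have $|u|\le(1+\eta)\lambda$. Off this event the bound is polynomial in $n$ and $\|\Sigma\|$, so its contribution is negligible. The information is thus at most $((1+\eta)^2+o(1))\,m\lambda^2/4$, and $m\lambda^2/4=mn^2/(4kN)$.

For the actual encoder, $I(X_i;W,U,J\mid\Sigma)=I(X_i;J\mid W,U,\Sigma)$. This is a difference of two conditional entropies of a variable with at most $e^{mnR}$ values. Replacing $(U,J)$ by the post-processing of Lemma 2 changes it by $O(n^{2-K})$. After that replacement, data processing bounds it by $I(X_i;E^\circ,\zeta\mid\Sigma)$. Take $K$ large and $\eta$ small. □

### B.4 The private quantizer

**Proof of Theorem 3.** Part (i) follows from Theorem 1, applied along a subsequence on which $\Delta$ tends to its lower limit. If that limit is at least $b^{-2}$, there is nothing to prove.

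For (ii), fix $0<\beta<\min(1,\xi)$ and a small $\eta<1/3$. Keep the notation $P_i,\bar P,\bar H,\lambda$. Now
$$\lambda\sqrt{m/2}\to\mu/\xi,\qquad \lambda\asymp n^{-1/2},\qquad k=\Omega(n),\qquad \|P_i\|_F\le K_1k\lambda.$$
The estimate $\bar H$ has sensitivity $O(\lambda)$. We correct it so that the constant is sharp for arbitrary records.

*Construction.* Write $\|M\|_*=\|\bar H^{-1/2}M\bar H^{-1/2}\|_F$. Set
$$\ell_i=\min\{2,\ \|P_i-\bar P\|_*/(k\lambda)\}$$
for present records, and $\ell_i=2$ for the others. Let $w_i=1$ if $\ell_i\le1+2\eta$ and $w_i=0$ if $\ell_i\ge1+3\eta$, interpolating linearly in between. Put
$$\widehat H=(1-\beta)I+\frac\beta k\sum_i\big[w_iP_i+(1-w_i)\bar P\big].$$
Always $\widehat H\succeq(1-\beta)I$ and $\operatorname{tr}\widehat H=O(n)$.

Let primes refer to the set in which record $i$ is blank. Then $\|\bar P-\bar P'\|_F\le K_1\lambda$, so the two norms $\|\cdot\|_*$ agree within a factor $1+O(\lambda)$. Hence $|\ell_j-\ell_j'|\le K_2\lambda$ for all $j\ne i$, for a constant $K_2$. It follows that the score
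$$q=\min_{l\in\{0,1,2,\dots\}}\Big(l+\#\{j:\ell_j>1+\eta+lK_2\lambda\}\Big)$$
satisfies $|q-q'|\le2$. Let $t=n^{1/4}$. The quantizer tests whether $q+N(0,t)<t/2$. If the test fails, it replaces $\widehat H$ by $I$. It then runs Lemma 2 on (8).

*Distortion.* By concavity of $x/(1-\beta+\beta x)$ and (3), $\operatorname{tr}\Sigma H_\beta^{-1}\le(1+o(1))n$ with probability $1-o(1)$. On the event (4), $\|\bar P-\Sigma\|_F=o(\sqrt n)=o(k\lambda)$, because $T=O(n)$. So with probability $1-o(1)$ all $\ell_i\le1+\eta$. In that case $q=0$ and $\widehat H=\bar H$, and the test passes with probability $1-o(1)$. Lemma 3 gives $\limsup\Delta\le\varepsilon+c_a(1-\beta)^2$. With probability $1-o(1)$ the matrix $C$ also has bounded condition number, which gives the running time.

*Sensitivity.* Suppose that $q,q'\le t$. Since $t\lambda\to0$, at most $t$ weights differ from one in each set. For $j\ne i$, the $j$th summand of $\widehat H$ changes by
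$$(w_j-w_j')(P_j-\bar P)+(1-w_j')(\bar P-\bar P').$$
This vanishes for all but $2t$ indices, and otherwise has Frobenius norm $O(k\lambda^2+\lambda)$. Because $w_i'=0$, the $i$th summand changes by $w_i(P_i-\bar P)+\bar P-\bar P'$. Its $*$-norm is at most $(1+3\eta)k\lambda+O(\lambda)$. Therefore
$$\|\widehat H-\widehat H'\|_*\le(1+3\eta+o(1))\beta\lambda.$$
Also $\|\widehat H-\bar H\|_F=O(t\lambda)=o(1)$. We conclude that $|u(C,C')|\le(1+3\eta+o(1))\beta\lambda$, uniformly over such pairs.

*Privacy.* For atypical $W$ the output ignores the records. For typical $W$, Lemma 2 lets us compare ideal outputs, at a cost of $n^{-K}$ in total variation.

If $\max(q,q')>t$, both tests fail except with probability $e^{-\Omega(t)}$, and the two outputs then have the same law. Otherwise, each output is a post-processing of three independent pieces: the noisy score, and the $\zeta$ and $E^\circ$ computed as if the test had passed.

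- The noisy scores are $(2/\sqrt t)$-close.
- By (9), the vectors $\zeta$ are $O(\lambda n^{1/4})$-close.
- By Lemma 4, the matrices $E^\circ$ are $\big(|u|\sqrt{me^\eta/2}\big)$-close after exponentially small changes.

The first two parameters tend to zero. The combined parameter is therefore at most
$$(1+3\eta)e^{\eta/2}\,\beta\mu/\xi+o(1),$$
which is below $\mu$ for small $\eta$ and large $n$.

It remains to absorb the total variation errors, whose sum is $\tau=O(n^{-K})$. The function $g_\mu$ is concave with $g_\mu(0)=0$, so it is subadditive. By Cauchy–Schwarz, $g_\mu(\tau)\le e^{\mu^2/2}\sqrt\tau$. Every test on the actual outputs thus satisfies
$$\mathrm{TPR}\le g_\mu(\mathrm{FPR}+\tau)+\tau\le g_\mu(\mathrm{FPR})+O(n^{-K/2}).$$
For $K\ge5$ and large $n$, the quantizer is $\mu$-private. Choosing $\beta$ close enough to $\min(1,\xi)$, and running the construction with $\varepsilon/2$, completes the proof. □
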